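\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}[1][Proof]
  {\par\medskip\noindent\textit{#1.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Proof of the Entanglement-Assisted\\ Data Compression Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baghali Khanian and Winter determined the entanglement-assisted compression
rate of a discrete ensemble of finite-dimensional pure states, when the
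encoder holds pure side information that she must retain. We give a short
proof of their theorem. The converse consists of one chain of mutual
information inequalities and an elementary lemma about inner products. It
needs no auxiliary information function and no Fannes-type estimate, and the
same reasoning gives the qubit--ebit rate region. For finite alphabets, a
separate argument from the same lemma shows that the fidelity decays
exponentially below the optimal rate.
\end{abstract}

\section{Ensembles with side information}
A source of pure quantum states can be compressed to its von Neumann entropy
\cite{Schumacher}, and without further resources no lower rate is possible
\cite{BFJS,Horodecki}. Baghali Khanian and Winter \cite{KW} found how much is
saved when the sender (Alice) shares entanglement with the receiver (Bob) and
has side information.

In their model a letter $x$ is drawn with probability $p(x)>0$ from a finite
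or countable alphabet $\cX$, and Alice receives the unit vector
\[
  \ket{v_x}=\ket{\psi_x}^A\ket{\sigma_x}^C
\]
of two finite-dimensional systems. She has to convey $A$ to Bob and keep $C$.
The optimal rate is $\frac12(S(A)+S(A|CY))$ qubits per letter, where $Y$
labels the mutually orthogonal parts of the ensemble.

Achievability follows from a standard protocol, and the work lies in the
converse. In \cite{KW} the encoder and decoder are dilated, and block
entropies are compared by the Fannes--Audenaert and Alicki--Fannes
inequalities. What leaks to the environments is bounded by an optimised
function $I_\epsilon$. This function is shown to be monotone, concave,
continuous and subadditive, and is bounded at $\epsilon=0$ using \cite{BHJW}.

Later treatments also rely on optimised functions. The mixed-state theorem of
\cite{KWmixed} covers trivial $C$, using two such functions and the
Koashi--Imoto decomposition. In \cite{KWrd}, the cases of trivial $C$ and of
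trivial $Y$ are recovered from a rate-distortion function together with a
leakage function. In \cite{KKL}, the rate is expressed as a minimum over
channels, in a model where the side information may be destroyed.

Our proof removes this layer. We reduce to one letter \emph{before} using the
fidelity, take a limit of one-letter states, and identify the limit. The
ingredients are known, and our contribution is to show that they suffice. The
chain (\ref{eq:chain}) is the usual converse step of entanglement-assisted
rate-distortion theory \cite{DHW,KWrd,KKL}, and the proof of
\cite[Thm.~16]{KKL} is the closest earlier argument. Writing the ensemble
fidelity as a test on a purification comes from \cite{KWrd}.
Lemma~\ref{lem:gram} is a version for states of the no-disturbance argument
in \cite{BBM} and \cite[Sec.~6]{BHJW}. All three steps are proved below.

\medskip
\textbf{Notation.}
Logarithms are binary, $S$ is the von Neumann entropy, $I$ is the
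(conditional) mutual information, and
$F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. Superscripts indicate marginals,
$v=\proj{v}$, and $\pi$ is the maximally mixed state. We freely use the chain
rule, data processing, the bound $|S(M|B)|\le\log|M|$, and
$I(X:B)\le\log|B|$ for classical $X$.

\section{Codes with shared entanglement}
In a code of block length $n$, Alice and Bob share a maximally entangled
state $\Phi^{A_0B_0}$ of Schmidt rank $K$. Alice applies a channel
$A^nC^nA_0\to MC^n$ and sends $M$, and Bob applies a channel $MB_0\to A^n$.
Let $\Lambda$ be the resulting channel on $A^nC^n$. The fidelity of the
code is
\[
  \overline F=\sum_{x^n}p(x^n)
     \sqrt{\bra{v_{x^n}}\Lambda(v_{x^n})\ket{v_{x^n}}},
\]
where $p(x^n)=\prod_i p(x_i)$ and $v_{x^n}=\bigotimes_i v_{x_i}$.

A pair $(E,Q)$ of non-negative numbers is \emph{achievable} if some sequence
of codes has $\frac1n\log K\to E$, $\frac1n\log|M|\to Q$ and
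$\overline F\to1$. With \emph{unlimited entanglement}, the condition on $K$
is dropped.

\section{The optimal quantum rate}
\begin{definition}
Letters $x,x'$ are \emph{adjacent} if $\braket{v_{x'}}{v_x}\neq0$. We write
$y(x)$ for the connected component of $x$ in this graph.
\end{definition}

Different components span orthogonal subspaces, and no component splits into
two orthogonal parts. So the components are the irreducible sub-ensembles of
\cite{BHJW,KW}, and Alice can append $\ket{y(x)}^Y$ to $\ket{v_x}$ by an
isometry. Introduce a reference system $R$ and the state
\[
  \ket\omega^{RACY}=\sum_x\sqrt{p(x)}\,\ket x^R\ket{v_x}^{AC}\ket{y(x)}^Y .
\]
Measuring $R$ in the basis $\ket x$, with outcome $X$, gives the source state
$\omega^{XACY}$ of \cite{KW}. By purity, $S(R)=S(ACY)$ and $S(RA)=S(CY)$, so
\begin{align*}
  Q_0&:=\tfrac12\bigl(S(A)+S(A|CY)\bigr)_\omega=\tfrac12 I(R:A)_\omega,\\
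  E_0&:=\tfrac12\bigl(S(A)-S(A|CY)\bigr)_\omega=\tfrac12 I(A:CY)_\omega .
\end{align*}
The marginal $\omega^R$ has finite rank. Hence all states on $RAC$ with this
marginal live in one finite-dimensional space, even if $\cX$ is infinite.

\begin{theorem}[Baghali Khanian and Winter \cite{KW}]
\label{thm:main}
With unlimited entanglement, the least achievable quantum rate is $Q_0$.
Moreover, the pair $(E_0,Q_0)$ is achievable.
\end{theorem}

It does not matter whether $Y$ is counted as side information, since
replacing $C$ by $CY$ changes neither the graph nor $Q_0$ and $E_0$.

We obtain achievability as in \cite{KW}, from the following special case of
state redistribution. For completeness, its standard proof is in the
Appendix.

\begin{lemma}[State splitting \cite{Devetak,ADHW}]
\label{lem:split}
Let $\omega^{RAD}$ be a finite-dimensional pure state. There are codes, with
$D$ in place of $C$ and $K$ a power of two, whose rates tend to
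$E=\frac12I(A:D)$ and $Q=\frac12I(R:A)$, and for which
$F(\omega^{\otimes n},(\mathrm{id}\otimes\Lambda)\omega^{\otimes n})\to1$.
\end{lemma}

\begin{pf}[Proof of achievability]
Alice appends $Y^n$, runs the code of Lemma~\ref{lem:split} with $D=CY$, and
discards $Y^n$. Measuring $R^n$ and discarding $Y^n$ turns the fidelity in
the lemma into $\overline F$, and cannot decrease it.
\end{pf}

For the converse, consider the projector
\[
  \Pi=\sum_x\proj x^R\otimes v_x^{AC}.
\]
Let $\cP$ be the channel on $R$ that measures the component, that is, deletes
the entries $\ket x\!\bra{x'}$ with $y(x)\ne y(x')$.

\begin{lemma}
\label{lem:gram}
If a state $\tau^{RAC}$ satisfies $\tau^R=\omega^R$ and $\Tr\tau\Pi=1$, then
$\cP(\tau)=\omega^{RAC}$.
\end{lemma}

\begin{pf}
A purification of $\tau$ is fixed by $\Pi$, and $\bra x\tau^R\ket x=p(x)$.
So it equals $\sum_x\sqrt{p(x)}\ket x\ket{v_x}\ket{w_x}$ for some unit
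vectors $\ket{w_x}$. The off-diagonal entries of $\tau^R=\omega^R$ give
\[
  \braket{v_{x'}}{v_x}\braket{w_{x'}}{w_x}=\braket{v_{x'}}{v_x}.
\]
Thus $\ket{w_x}=\ket{w_{x'}}$ for adjacent letters, and hence throughout each
component. Therefore
\[
  \cP(\tau)=\sum_{y(x)=y(x')}\sqrt{p(x)p(x')}\,
     \ket x\!\bra{x'}\otimes\ket{v_x}\!\bra{v_{x'}},
\]
which is $\omega^{RAC}$.
\end{pf}

\begin{pf}[Proof of the converse]
Run a code on $(\omega^{RAC})^{\otimes n}$. Call the state $\mu$ after
encoding and $\xi$ after decoding. The code does not act on $R^n$, and
$\bra{x^n}\xi\ket{x^n}=p(x^n)\Lambda(v_{x^n})$. With convexity of the square,
this gives
\begin{equation}
  \label{eq:facts}
  \xi^{R^n}=(\omega^R)^{\otimes n},\qquad
  \Tr\xi\,\Pi^{\otimes n}\ge\overline F^{\,2}.
\end{equation}
The systems $R_1,\dots,R_n,B_0$ are independent in $\mu$, so the chain rule
and data processing give
\begin{align}
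  2\log|M|&\ge I(R^n:M|B_0)_\mu=I(R^n:MB_0)_\mu\nonumber\\
          &=\sum_i I(R_i:MB_0R_1\dots R_{i-1})_\mu\nonumber\\
          &\ge\sum_i I(R_i:A_i)_\xi. \label{eq:chain}
\end{align}

Now take codes with rate tending to $Q$ and $\overline F\to1$. For each $n$,
let $\tau_n=\xi^{R_iA_iC_i}$, where $i$ indexes the smallest term of the last
sum. By (\ref{eq:facts}), $\tau_n^R=\omega^R$ and
$\Tr\tau_n\Pi\ge\Tr\xi\,\Pi^{\otimes n}\to1$. So a subsequence converges to a
state $\tau$ to which Lemma~\ref{lem:gram} applies. By continuity of entropy
in fixed dimension and data processing,
\[
  2Q\ge I(R:A)_\tau\ge I(R:A)_{\cP(\tau)}=I(R:A)_\omega=2Q_0 .
\]
This completes the proof of Theorem~\ref{thm:main}.
\end{pf}

\section{The rate region}
Repeating the argument with a measured reference gives the tradeoff between
the two resources.

\begin{theorem}[Baghali Khanian and Winter \cite{KW}]
\label{thm:region}
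A pair $(E,Q)$ of non-negative numbers is achievable if and only if
$Q\ge Q_0$ and $Q+E\ge S(A)_\omega$.
\end{theorem}

\begin{pf}
The first bound is Theorem~\ref{thm:main}. For the second, measure $R^n$ to
obtain $X^n$. As in (\ref{eq:chain}),
\[
  \log|M|+\log K\ge I(X^n:MB_0)\ge\sum_i I(X_i:A_i).
\]
Select the smallest term and pass to a limit $\tau$ as before. By
Lemma~\ref{lem:gram}, measuring $R$ in $\tau$ gives $\omega^{XAC}$. Hence
$Q+E\ge I(X:A)_\omega=S(A)_\omega$. The limit is legitimate for infinite
$\cX$ too, because the series $\sum_xp(x)S(A|X=x)$ converges uniformly.

For achievability, start from $(E_0,Q_0)$ and note that $E_0+Q_0=S(A)$. If
$E<E_0$, Alice creates the missing ebits and sends one half of each. This
raises the quantum rate to $S(A)-E\le Q$. Surplus resources are left unused.
\end{pf}

\section{Strong converse}
Nothing above depends on this section. It was asked in \cite{KW} whether $Q_0$
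is a strong converse rate. Kuroiwa has proved this, in greater generality,
for blind \cite{Kblind} and for visible \cite{Kvisible} compression. For
finite alphabets, Lemma~\ref{lem:gram} settles it for all pure side
information $\sigma_x$. As in \cite{Kblind}, we use a small tilt whose cost
is of second order. We control it by complex interpolation, in the manner
familiar from R\'enyi divergences \cite{Beigi}.

\begin{theorem}
\label{thm:strong}
Let $\cX$ be finite and $0\le Q<Q_0$. There is $c>0$ such that every code
with $\log|M|\le nQ$, for any $n$ and $K$, has $\overline F\le2^{-cn}$.
\end{theorem}

\begin{pf}
1. We begin with a standard bound (cf.~\cite{BCR}). Averaging over the
$|M|^2$ Weyl unitaries on $M$, one of which is the identity, shows
$\mu^{R^nMB_0}\le|M|^2(\omega^R)^{\otimes n}\otimes\pi^{MB_0}$. After
decoding,
\begin{equation}
  \label{eq:dom}
  \xi^{R^nA^n}\le|M|^2(\omega^R)^{\otimes n}\otimes\beta
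\end{equation}
for some state $\beta$ on $A^n$.

2. Let $\rho$ be $\omega^R$ plus the projector onto its kernel. Put
$\theta=(1-\delta)\omega^{RA}+\delta\pi^{RA}$, $\alpha=\theta^A$, and
\[
  H=\log\theta-\log\alpha-\log\rho .
\]
As $\delta\to0$, $\Tr\omega H\to I(R:A)_\omega$. Fix $\delta\in(0,1)$ with
$\Tr\omega H>2Q$.

Let $\tau$ range over states with $\Tr\tau\Pi=1$, and $L$ over Hermitian
operators on $R$ with $\Tr\omega^RL=0$. The supremum of $\Tr\tau(H+L)$ over
$L$ is infinite unless $\tau^R=\omega^R$. In that case it is $\Tr\omega H$,
by Lemma~\ref{lem:gram} and $\cP(H)=H$. For a bi-affine function on two
finite-dimensional convex sets, the first of them compact, the minimum over
the first and the supremum over the second commute \cite{Sion}. So there are
$L$ and $\gamma>0$ with
\begin{equation}
  \label{eq:cert}
  \Tr\omega^RL=0,\qquad \Pi(H+L)\Pi\ge(2Q+\gamma)\Pi .
\end{equation}

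3. Let $\ket\xi$ purify $\xi$. For $0<s<\frac12$ define
\[
  T(z)=\theta^{z}\alpha^{-z}2^{(1-2z)sL}\rho^{-z},\qquad
  f(z)=T(z)^{\otimes n}\ket\xi .
\]
The function $f$ is entire and bounded on the strip
$0\le\operatorname{Re}z\le\frac12$. The constants in $O(s^2)$ below depend
neither on $n$ nor on the code.

For $\operatorname{Re}z=0$, Eq.~(\ref{eq:facts}), $[\rho,\omega^R]=0$ and
$\Tr\omega^RL=0$ give
\[
  \|f(z)\|^2=(\Tr\omega^R2^{2sL})^n=2^{nO(s^2)} .
\]
For $\operatorname{Re}z=\frac12$, the operator $2^{(1-2z)sL}$ is unitary and
$\rho^{-z}\omega^R\rho^{-\bar z}\le\one$. So (\ref{eq:dom}) and
$\Tr_R\theta=\alpha$ give
\[
  \|f(z)\|^2\le|M|^2\Tr\bigl[(\alpha^{-\bar z}\theta\alpha^{-z})^{\otimes n}
     (\one\otimes\beta)\bigr]=|M|^2 .
\]
Hadamard's three-lines theorem states that $\|f(s)\|\le a^{1-2s}b^{2s}$ if
$a$ and $b$ bound $\|f\|$ on these two lines. Thus
$\|f(s)\|\le2^{n(2sQ+O(s^2))}$.

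4. We have $T(s)^{-1}=\one-s\ln2\,(H+L)+O(s^2)$. For small $s$,
Eq.~(\ref{eq:cert}) therefore gives
\begin{align*}
  \|\Pi T(s)^{-1}\|^2&=\|\Pi-2s\ln2\;\Pi(H+L)\Pi\|+O(s^2)\\
                     &\le2^{-2s(2Q+\gamma)+O(s^2)} .
\end{align*}
By (\ref{eq:facts}),
\[
  \overline F\le\|\Pi^{\otimes n}\ket\xi\|
   \le\|\Pi T(s)^{-1}\|^n\|f(s)\|\le2^{-n(s\gamma-O(s^2))}.
\]
Fixing $s$ small enough proves the claim.
\end{pf}

\section{Discussion}
The two familiar cases follow as in \cite{KW}. In blind compression $C$ is
trivial, and $Q_0=S(A)-\frac12S(Y)$. In visible compression the $\sigma_x$
are mutually orthogonal, so $Y=X$ and $Q_0=\frac12S(A)$.

The proof of Theorem~\ref{thm:main} is short because of the order of its
steps. Inequality (\ref{eq:chain}) has no error term, and the fidelity enters
only once the dimension no longer grows with $n$. Ordinary continuity then
suffices, and the only fact needed about the ensemble is the exact statement
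of Lemma~\ref{lem:gram}.

That proof also uses less than the model assumes. It never uses that
$\ket{v_x}$ is a product vector. Its converse needs only that each single
letter is reproduced with fidelity tending to one, uniformly in the position.

We have not determined the best exponent in Theorem~\ref{thm:strong}. Nor
have we treated the variant in which Alice may destroy $C$. There the
fidelity no longer controls the test $\Pi$, and the rate under a per-letter
criterion is given by the optimisation in \cite{KKL}.

\section*{Appendix: State splitting}
We recall the decoupling proof \cite{ADHW} of Lemma~\ref{lem:split}. Here
$Q+E=S(A)$ and $Q-E=S(R)-S(D)$. Fix $\delta>0$, and set
$\log|M|=\lceil n(Q+3\delta)\rceil$ and $\log K=\lceil nE\rceil$.

Project $\ket\omega^{\otimes n}$ onto the $\delta$-typical subspaces of
$R^n$, $A^n$ and $D^n$, and normalise. The resulting state $\varphi$ has
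fidelity tending to one with $\omega^{\otimes n}$. Its $R^n$-marginal has
rank $d\le2^{n(S(R)+\delta)}$, and for large $n$
\[
  \Tr(\varphi^{R^nA^n})^2=\Tr(\varphi^{D^n})^2\le2^{1-n(S(D)-\delta)} .
\]
The typical subspace of $A^n$ has dimension at most $|M|K$, so we embed it in
$MB_0$. Put $\Delta=\varphi^{R^nMB_0}-\varphi^{R^n}\otimes\pi^{MB_0}$. Then
$\Tr_{MB_0}\Delta=0$ and $\|\Delta\|_2^2\le\Tr(\varphi^{R^nA^n})^2$.

Unitary conjugation acts irreducibly on the traceless operators of $MB_0$. On
that space, $Z\mapsto\pi^M\otimes\Tr_MZ$ is an orthogonal projection of rank
$K^2-1$. For Haar-random $U$ on $MB_0$, Schur's lemma gives
\[
  \mathbb E\|\Tr_MU\Delta U^\dagger\|_2^2
   =\frac{|M|(K^2-1)}{|M|^2K^2-1}\|\Delta\|_2^2
   \le\frac{\|\Delta\|_2^2}{|M|}.
\]
By Cauchy--Schwarz, some $U$ satisfies
\[
  \|\Tr_MU\Delta U^\dagger\|_1^2\le dK\|\Delta\|_2^2/|M|
  \le4\cdot2^{-n\delta}.
\]
So the $R^nB_0$-marginal of $U\ket\varphi$ approaches that of the initial
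state $\omega^{\otimes n}\otimes\Phi$. By Uhlmann's theorem, a channel
$A^nD^nA_0\to MD^n$ turns the initial state into $U\ket\varphi$ with
vanishing error. Alice applies it and sends $M$, and Bob undoes $U$ and the
embedding. Finally, let $\delta\to0$ slowly with $n$.\hfill$\blacksquare$

\end{document}
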